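# Upper Semicontinuity of the Subdifferentials of the Successive Conjugates of a Convex Function

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper lower semicontinuous convex function on a real Banach space $X$. Chakrabarty, Shunmugaraj and Zălinescu proved that, at interior points of $\operatorname{dom}f^*$, norm-to-weak Hausdorff upper semicontinuity passes from $\partial f^*$ to $X\cap\partial f^*$. We prove this at all points of $\operatorname{dom}f^*$, under a weaker hypothesis which is also necessary. We then decide when the implication, or its analogue for conjugates of any given higher order, can be reversed for all $f$: this happens exactly when $X$ is reflexive. For weakly compact subdifferentials at interior points, we obtain a converse under a condition on the iterates of $X\mapsto X^{**}/X$. That condition is necessary when the dual of the corresponding order is separable.

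*2020 Mathematics Subject Classification:* Primary 46G05, 49J52; Secondary 46B03, 46B10, 46B20

## 1. Introduction

Godefroy and Indumathi [9, Th. 2.3] showed that if the duality mapping of $X^*$ is norm-to-weak Hausdorff upper semicontinuous at a point, then so is the preduality mapping. Chakrabarty, Shunmugaraj and Zălinescu [2, Th. 5.7] extended this from the dual norm to an arbitrary conjugate $f^*$, at interior points of its domain. Applied to $f,f^{**},\dots$, their theorem gives an infinite chain of continuity properties, each implying the preceding one. For the norm topology the corresponding properties are all equivalent [2, Th. 5.17, Cor. 5.18]. Our purpose is to remove the interiority assumption and to determine when an implication of the chain is an equivalence.

The earlier results that we know on the second question concern differentiable norms and duals of low order. Veselý [13] proved that smooth points remain smooth in the bidual, for all equivalent norms, exactly in Grothendieck spaces. If $X^{**}/X$ is reflexive, smoothness in $X^{**}$ at a point of $X$ persists in all even duals (see Daptari, Montesinos and Rao [3, Prop. 5.3]). If $X^{**}$ is separable and $X^{**}/X$ is not reflexive, it can be lost in the fourth dual after renorming ([9, Prop. 4.1]; see also [3, Th. 7.3]). So the converse of [2, Th. 5.7] was known to fail in some spaces. Following Dutta and Rao [7], Godefroy and Rao [10] constructed a point which is exposed in the ball of the fourth dual and is not extreme in that of the sixth.

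In Section 3 we extend the passage from $\partial f^*$ to $X\cap\partial f^*$ to all of $\operatorname{dom}f^*$, for both the weak and the norm topology. After the auxiliary results of Section 4, we show in Section 5 that every nonreflexive space has a single equivalent norm, arbitrarily close to the given one, for which every implication of the chain is strict. Section 6 treats weakly compact subdifferentials. There we extend to all orders, under a separability assumption for the negative part, the results on smooth and exposed points quoted above.

## 2. Notation and preliminary results

All spaces are real Banach spaces and all operators are bounded and linear. We denote by $U_Y$ and $S_Y$ the closed unit ball and the unit sphere of $Y$, by $\Gamma(Y)$ the proper lower semicontinuous convex functions on $Y$, and by $\iota_A$ and $\sigma_A$ the indicator and support functions of $A$ (with $\sigma_\emptyset=-\infty$). Also $\operatorname{gap}(A,B):=\inf\{\|a-b\|\mid a\in A,\ b\in B\}$.

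The superscript $*(n)$ indicates the $n$-th dual, adjoint or conjugate. For a space $Y$ and an operator $T$ we write
$$Y_k:=Y^{*(2k)},\qquad T_k:=T^{*(2k)}\qquad(k\ge0).$$
We regard $Y\subset Y_1\subset Y_2\subset\cdots$ through the canonical embeddings $J_k:Y_k\to Y_{k+1}$, so that $T_{k+1}$ extends $T_k$.

For $A\subset Y$ put $A^{[0]}:=A$, and let $A^{[k+1]}$ be the weak* closure of $A^{[k]}$ in $Y_{k+1}$. Goldstine's theorem and weak* compactness give, for bounded sets,
$$U_Y^{[k]}=U_{Y_k},\qquad (TA)^{[k]}=T_k(A^{[k]}),\qquad (A+B)^{[k]}=A^{[k]}+B^{[k]}.\tag{1}$$
If $A,B$ are also convex, then $(\operatorname{conv}(A\cup B))^{[k]}=\operatorname{conv}(A^{[k]}\cup B^{[k]})$. Since weak* neighborhoods of $0$ contain balls, $z\in A^{[1]}$ whenever $\operatorname{gap}(V,A)=0$ for all convex weak* open sets $V\ni z$.

**Lemma 2.1.** *Let $T:E\to F$ be an operator, $A\subset E$ a bounded convex set containing $0$, and $L\subset F$ a convex set with $0\in\operatorname{int}L$. Then*
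$$(A\cap T^{-1}L)^{[k]}=A^{[k]}\cap T_k^{-1}(L^{[k]})\quad\forall k\ge0.$$

**Proof.** By induction it suffices to treat $k=1$, where $\subset$ is clear. Let $z$ belong to the right-hand side and let $V\ni z$ be convex and weak* open. Then $T_1z\in (T(A\cap V))^{[1]}\cap L^{[1]}$. So $0$ is in the weak closure, hence in the norm closure, of the convex set $T(A\cap V)-L$.

For $\theta>0$ we therefore find $x\in A\cap V$ with $Tx\in L+\theta L=(1+\theta)L$. Then $x/(1+\theta)\in A\cap T^{-1}L$. As $A$ is bounded, $\operatorname{gap}(V,A\cap T^{-1}L)=0$. □

A multifunction $M$ is *weakly H-usc* at $s$ if, for each weak neighborhood $V$ of $0$ in its range space, $M(s')\subset M(s)+V$ for all $s'$ near $s$. Using norm neighborhoods defines *norm H-usc*. The domain always carries the norm topology.

For $f\in\Gamma(X)$ we write, as in [2],
$$S_{f^*}(\eta,y^*):=\partial_\eta f^*(y^*)\subset X^{**},\qquad S^X_{f^*}(\eta,y^*):=X\cap\partial_\eta f^*(y^*)\subset X.$$
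Given $x^*\in\operatorname{dom}f^*$, put
$$\Sigma_\eta:=X\cap\partial_\eta f^*(x^*),\qquad K_0:=\Sigma_0,\qquad K_k:=\partial f^{*(2k-1)}(x^*)\subset X_k\quad(k\ge1).$$
By [2, Lem. 4.1, Prop. 4.2] and induction, $\partial_\eta f^{*(2k-1)}(x^*)=\Sigma_\eta^{[k]}$ for $\eta>0$ and $k\ge1$, and
$$K_k=\bigcap_{\eta>0}\Sigma_\eta^{[k]},\qquad K_k=X_k\cap K_{k+1}\qquad(k\ge0).\tag{2}$$
The chain mentioned in the introduction consists of the conditions
$$K_{k+1}=K_k^{[1]}.\tag{$D_k$}$$

Indeed, let $g\in\Gamma(Y)$ and $y\in\operatorname{int}(\operatorname{dom}g)$. Then $g^{**}$ is continuous at $y$, and $\partial g$ is weakly H-usc at $y$ if and only if $\partial g^{**}(y)=(\partial g(y))^{[1]}$ (see [2, Lem. 4.3, Prop. 3.10, Cor. 5.3], and earlier [8, 1]). So, for $x^*\in\operatorname{int}(\operatorname{dom}f^*)$ and $k\ge1$, $(D_k)$ says that $\partial f^{*(2k-1)}$ is weakly H-usc at $x^*$. Condition $(D_0)$ says the same of $X\cap\partial f^*$ [2, Th. 5.7].

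Finally, the Brøndsted–Rockafellar theorem [14, Th. 3.1.2], applied to $f^*$ or to $f$, gives for $M=S_{f^*}$ or $M=S^X_{f^*}$
$$M(\gamma^2,x^*)\subset\bigcup_{\|y^*-x^*\|\le\gamma}M(0,y^*)+\gamma U\qquad(\gamma>0),\tag{3}$$
where $U$ is the unit ball of the range space.

## 3. Continuity properties at arbitrary points of the domain of the conjugate

The iteration in the next proof is due to Godefroy and Indumathi [9]; see also [2, Facts 5.8–5.11]. We isolate the exact hypothesis that it requires.

**Lemma 3.1.** *A weak\* closed convex set $K\subset X^{**}$ satisfies $K=(X\cap K)^{[1]}$ if and only if*
$$\sigma_K(\varphi|_X)\le\sigma_K(\varphi)\quad\forall\varphi\in X^{*(3)}.\tag{4}$$
*In that case $d(x,X\cap K)\le2d(x,K)$ for all $x\in X$.*

**Proof.** We may assume $K\neq\emptyset$. If $K=(X\cap K)^{[1]}$, then $\sigma_K(\varphi|_X)=\sigma_{X\cap K}(\varphi)\le\sigma_K(\varphi)$.

Assume (4). We claim that $\operatorname{gap}(C,K)=0$ whenever $C\subset X$ is convex and $C^{[1]}$ meets $K$. Otherwise there is $\varphi\in X^{*(3)}$ with $\inf_C\varphi>\sigma_K(\varphi)$. Evaluating $\varphi|_X$ at a point of $C^{[1]}\cap K$ gives $\sigma_K(\varphi|_X)\ge\inf_C\varphi$, contrary to (4).

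Let $x_0\in X$ and $d(x_0,K)<r$. Applying the claim to balls, choose successively $x_{n+1}\in x_n+2^{-n}rU_X$ with $d(x_{n+1},K)<2^{-n-1}r$. The limit of $(x_n)$ lies in $X\cap K$, within $2r$ of $x_0$. This proves the distance estimate.

Now let $z\in K$ and let $V\ni z$ be convex and weak* open. The claim gives $\operatorname{gap}(X\cap V,K)=0$, and the estimate gives $\operatorname{gap}(X\cap V,X\cap K)=0$. Hence $z\in(X\cap K)^{[1]}$. □

**Theorem 3.2.** *Let $f\in\Gamma(X)$ and let $x^*$ be any point of $\operatorname{dom}f^*$. Consider the conditions:*

- (i) *$S_{f^*}(0,\cdot)$ is weakly H-usc at $x^*$;*
- (ii) *$S_{f^*}(\cdot,x^*)$ is weakly H-usc at $0$;*
- (iii) *$K_2=K_1^{[1]}$;*
- (iv) *$S^X_{f^*}(0,\cdot)$ is weakly H-usc at $x^*$;*
- (v) *$S^X_{f^*}(\cdot,x^*)$ is weakly H-usc at $0$;*
- (vi) *$K_1=K_0^{[1]}$;*
- (i′) *for each weak neighborhood $V$ of $0$ in $X^{**}$, $X\cap\partial f^*(y^*)\subset K_1+V$ for all $y^*$ near $x^*$;*
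- (ii′) *for each such $V$, $\Sigma_\eta\subset K_1+V$ for some $\eta>0$;*
- (iii′) *$K_1$ satisfies (4).*

*Then*
$$\text{(i)}\Rightarrow\text{(i′)}\Leftrightarrow\text{(iv)},\qquad \text{(ii)}\Rightarrow\text{(ii′)}\Leftrightarrow\text{(v)},\qquad \text{(iii)}\Rightarrow\text{(iii′)}\Leftrightarrow\text{(vi)}.$$
*Moreover, (i) ⇒ (ii) ⇒ (iii) and (iv) ⇒ (v) ⇒ (vi).*

**Proof.** Each of (i), (iv) clearly implies (i′), and each of (ii), (v) implies (ii′). The implications (i) ⇒ (ii) and (i′) ⇒ (ii′) follow from (3). The equivalence (iii′) ⇔ (vi) is Lemma 3.1.

(ii) ⇒ (iii) Let $V$ be a symmetric weak* neighborhood of $0$ in $X_2$. Its trace on $X_1$ is a weak neighborhood, so $\Sigma_\eta^{[1]}\subset K_1+V$ for some $\eta>0$. Hence $K_2\subset\Sigma_\eta^{[2]}\subset K_1+V+V$. Thus $K_2\subset K_1^{[1]}$, and the opposite inclusion always holds.

(iii) ⇒ (iii′) The operator $J_0^{**}:X_1\to X_2$ is weak* continuous and fixes $X$. So it maps $\Sigma_\eta^{[1]}$ into $\Sigma_\eta^{[2]}$, and by (2) it maps $K_1$ into $K_2$. Since $\langle J_0^{**}z,\varphi\rangle=\langle z,\varphi|_X\rangle$, we get $\sigma_{K_1}(\varphi|_X)\le\sigma_{K_2}(\varphi)=\sigma_{K_1}(\varphi)$.

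(ii′) ⇒ (iii′) Take $V=\{|\varphi|<\varepsilon\}$ and a corresponding $\eta$. As $K_1\subset\Sigma_\eta^{[1]}$,
$$\sigma_{K_1}(\varphi|_X)\le\sigma_{\Sigma_\eta}(\varphi)\le\sigma_{K_1}(\varphi)+\varepsilon.$$

(i′) ⇒ (iv) and (ii′) ⇒ (v) In both cases (vi) holds, by the above. Given a weak neighborhood $W$ of $0$ in $X$, choose a symmetric weak* neighborhood $V$ of $0$ in $X^{**}$ with $X\cap(V+V)\subset W$. By (vi), $K_1\subset K_0+V$. Hence $X\cap(K_1+V)\subset K_0+W$, which gives both implications. □

Conditions (i)–(vi) are those of [2, Th. 5.7], where $x^*$ is an interior point. In that case (i)–(iii) are equivalent, and so are (iv)–(vi). At other points these equivalences can fail.

For example, (iii) holds and (ii) fails at $0$ for $f^*(t)=-\sqrt t$ with domain $[0,\infty)\subset\mathbb R$. Next let $X=\ell_2$, with unit vectors $v_n$. Put $p(x):=(\sum n^2x_n^2)^{1/2}$ and $f^*:=p+\iota_{\{p\le1\}}$, so that $\partial_\eta f^*(0)=(1+\eta)K_1$. The closure of each finite-dimensional linear image of the symmetric convex set $K_1$ is the sum of a subspace and a compact set, so (ii) holds at $0$. But $\partial f^*(v_n/n)\supset[n,\infty)v_n$, while the functional $(n^{-2})_n$ is bounded on $K_1$. So (i) fails.

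Applying (iii) ⇒ (vi) to $f^{*(2k)}$ and using (2), we get the following.

**Corollary 3.3.** *For $f\in\Gamma(X)$, $x^*\in\operatorname{dom}f^*$ and $k\ge0$, $(D_{k+1})$ implies $(D_k)$.*

For the norm topology there is an exact formula. Put $\operatorname{ex}(A):=\sup_{z\in A}d(z,K_1)$, with $\operatorname{ex}(\emptyset):=0$. Let $\rho\in[0,\infty]$ be the infimum of those $r>0$ for which
$$f^*(x^*+h)\le f^*(x^*)+\sigma_{K_1}(h)+r\|h\|\quad\text{for all }h\in X^*\text{ near }0.\tag{5}$$

**Theorem 3.4.** *Let $f\in\Gamma(X)$, $x^*\in\operatorname{dom}f^*$, and let $M$ be $S_{f^*}$ or $S^X_{f^*}$. Then*
$$\rho=\lim_{\eta\downarrow0}\operatorname{ex}M(\eta,x^*)=\limsup_{y^*\to x^*}\operatorname{ex}M(0,y^*)=\limsup_{(\eta,y^*)\to(0,x^*)}\operatorname{ex}M(\eta,y^*).$$
*Each of $M(\cdot,x^*)$, $M(0,\cdot)$ and $M$ is norm H-usc at the corresponding point if and only if $\rho=0$.*

**Proof.** Call the three limits $a(M)$, $b(M)$, $c(M)$. By (3), $a(M)\le b(M)\le c(M)$. Since $S^X_{f^*}\subset S_{f^*}$, it suffices to prove $c(S_{f^*})\le\rho\le a(S^X_{f^*})$. If $K_1=\emptyset$, all these quantities are infinite, so assume $K_1\ne\emptyset$. Adding an affine function to $f$, we arrange that $x^*=0$ and $f^*(0)=0$. Then $f^{**}\ge0$ and $\partial_\eta f^*(0)=\{f^{**}\le\eta\}$.

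Suppose that (5) holds for $\|h\|\le\delta$. By weak* separation,
$$d(z,K_1)=\sup_{h\in U_{X^*}}\big(\langle z,h\rangle-\sigma_{K_1}(h)\big),$$
and therefore $f^{**}(z)\ge\delta(d(z,K_1)-r)$. If $z\in\partial_\eta f^*(y^*)$, then $f^{**}(z)\le\eta+\langle z-w,y^*\rangle$ for all $w\in K_1$. Hence
$$(\delta-\|y^*\|)\,d(z,K_1)\le\delta r+\eta,$$
which proves $c(S_{f^*})\le\rho$.

Let $r>a(S^X_{f^*})$. For some $\eta>0$ the weak* closed set $K_1+rU_{X^{**}}$ contains $\Sigma_\eta$, hence it contains $\{f^{**}\le\eta\}$. Suppose that $\eta<t:=f^{**}(z)<\infty$, and let $w$ be a nearest point to $z$ in $K_1$. Then $f^{**}(w+\frac\eta t(z-w))\le\eta$, so $d(z,K_1)\le(1-\frac\eta t)d(z,K_1)+r$. Thus $d(z,K_1)\le r(1+f^{**}(z)/\eta)$ for every $z$. For $\|h\|\le\eta/r$ and $z\in\operatorname{dom}f^{**}$ we obtain
$$\langle z,h\rangle-f^{**}(z)\le\sigma_{K_1}(h)+\|h\|d(z,K_1)-f^{**}(z)\le\sigma_{K_1}(h)+r\|h\|.$$
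Taking the supremum over $z$ gives $\rho\le r$.

The last assertion is now clear for $S_{f^*}$. So is its "only if" part for $S^X_{f^*}$, because $K_0\subset K_1$. If $\rho=0$, then (ii) of Theorem 3.2 holds, and Lemma 3.1 gives $d(\cdot,K_0)\le2d(\cdot,K_1)$ on $X$. This proves the remaining part. □

At an interior point, $\rho=0$ means directional Fréchet differentiability of $f^*$, and we recover the equivalence of (i)–(iv) in [2, Th. 5.17].

## 4. Auxiliary results

To treat duality and preduality mappings together, let $(E,Y)$ denote either $(X,X^*)$ or $(X^*,X)$, and put $\tau:=\sigma(E,Y)$. A bounded, $\tau$-closed, absolutely convex set $B\subset E$ with nonempty interior is the unit ball of $E$ for an equivalent norm on $X$. The corresponding ball of $E_k$ is $B^{[k]}$. For $y\in Y$ with $\sigma_B(y)=1$, put
$$\Phi_k(B,y):=\{z\in B^{[k]}\mid\langle z,y\rangle=1\}.$$
These faces are the sets $K_k$ associated with $\iota_B\in\Gamma(E)$ and $y$.

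**Lemma 4.1.** *Let $0<\varepsilon\le\frac12$ and let $(e_i,y_i)_{i\in I}\subset S_E\times S_Y$ be biorthogonal. For each $i$, let $(C_{i,n})_{n\ge1}$ be a decreasing sequence of nonempty $\tau$-closed convex subsets of $\varepsilon U_E\cap\ker y_i$. There is a $\tau$-closed absolutely convex set $B$ such that $(1-\varepsilon)U_E\subset B\subset(1+\varepsilon)U_E$ and*
$$\sigma_B(y_i)=1,\qquad\Phi_k(B,y_i)=e_i+\bigcap_nC_{i,n}^{[k]}\qquad\forall i\in I,\ \forall k\ge0.$$

**Proof.** Put $s_n:=1-\varepsilon/n$. Let $\Delta$ be the convex hull of $(1-\varepsilon)U_E$ and all the sets $\pm(s_ne_i+C_{i,n})$, and let $B$ be its $\tau$-closure. The inclusions and the equalities $\sigma_B(y_i)=1$ are immediate.

Fix $i$ and $n$. Let $b\in\Delta$ satisfy $\langle b,y_i\rangle>1-\varepsilon/n^2$, and write $b$ as a convex combination of generating points. Outside $\bigcup_{l\ge n}(s_le_i+C_{i,l})$, the generating points satisfy $y_i\le s_n$, so their total weight is less than $1/n$. They lie within $3$ of $e_i+C_{i,n}$, and the remaining points lie within $\varepsilon/n$ of this convex set. Hence $b\in e_i+C_{i,n}+\frac4nU_E$.

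The last set is $\tau$-compact if $E=X^*$, and its $\tau$-closure is its norm closure if $E=X$. So the slices $\Sigma_\eta=\{b\in B\mid\langle b,y_i\rangle\ge1-\eta\}$ satisfy
$$\Sigma_\eta\subset e_i+C_{i,n}+\tfrac5nU_E\qquad(\eta<\varepsilon/n^2).$$
On the other hand, $e_i+C_{i,n}\subset\Sigma_{\varepsilon/n}+\frac\varepsilon nU_E$. By (1), both inclusions persist for the $k$-fold closures. These closures form decreasing families of norm closed sets, so the two families have the same intersection. Now use (2). □

The next two lemmas will be needed in Section 6. Following Davis, Johnson and Lindenstrauss [4], put $RY:=Y^{**}/Y$ for any space $Y$, and denote the iterates by $R^kY$. Let $q_Y:Y^{**}\to RY$ be the quotient map. An operator $T:Z\to Y$ induces $RT:RZ\to RY$ through $RT\circ q_Z=q_Y\circ T^{**}$, and $R$ respects composition.

There are $k+1$ natural embeddings $(J_i)^{*(2k-2i)}:Y_k\to Y_{k+1}$, $0\le i\le k$. We denote the sum of their ranges by $N_{k+1}(Y)$.

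**Lemma 4.2.** *Let $k\ge1$ and let $T:Z\to Y$ be an operator.*

- (a) *The subspace $N_k(Y)$ is closed, and $R^kT=0$ if and only if $(TU_Z)^{[k]}\subset N_k(Y)$. In particular, $R^kY=0$ if and only if $N_k(Y)=Y_k$.*
- (b) *$R^k(T^*)=0$ if and only if $R^kT=0$. In particular, $R^k(Y^*)=0$ if and only if $R^kY=0$.*

**Proof.** (a) Define surjections $Q^k_Y:Y_k\to R^kY$ by $Q^1_Y:=q_Y$ and $Q^{k+1}_Y:=q_{R^kY}\circ(Q^k_Y)^{**}$. Then $\ker Q^1_Y=N_1(Y)$ and
$$\ker Q^{k+1}_Y=Y_k+(\ker Q^k_Y)^{\perp\perp}.$$
Suppose $\ker Q^k_Y=N_k(Y)$. This closed subspace is the range of the operator $(Y_{k-1})^k\to Y_k$ which adds up the $k$ embeddings. By the closed range theorem, its biannihilator is the range of the second adjoint of that operator. Hence $\ker Q^{k+1}_Y=N_{k+1}(Y)$.

Also by induction, $Q^k_YT_k=(R^kT)Q^k_Z$. The assertion follows from (1).

(b) The decomposition $Y^{*(3)}=Y^*\oplus Y^\perp$ identifies $R(Y^*)$ with $Y^\perp=(RY)^*$. Under this identification $R(T^*)$ becomes $(RT)^*$, both being induced by $T^{*(3)}$. By induction, $R^k(T^*)$ and $(R^kT)^*$ agree up to isomorphisms. □

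**Lemma 4.3.** *Let $k\ge0$ and let $Y_k$ be separable. There is an operator $T:\ell_1\to Y$ such that $R^{k+1}T=0$ and $T_k$ has norm dense range in $Y_k$.*

**Proof.** For $k=0$, take a compact operator with dense range. Let $k\ge1$. The induction hypothesis, applied to $Y_1$, gives $G:\ell_1\to Y_1$ such that $R^kG=0$ and $G_{k-1}$ has dense range in $Y_k$.

Let $\pi:Y_2\to Y_1$ be the adjoint of the canonical embedding of $Y^*$, and put $G':=\pi G^{**}$. By Lemma 4.2(b), $R^kG'=0$. The set $L:=G'(U_{\ell_1^{**}})$ is absolutely convex, weak* compact, and contains $G(U_{\ell_1})$.

As $Y^*$ is separable, the balls of $Y_1$ are weak* metrizable. Take a weak* dense sequence in $L$ in which each term is repeated infinitely often. Approximating its terms more and more closely by Goldstine's theorem, we obtain a bounded sequence $(y_n)\subset Y$ whose set of weak* cluster points is exactly $L$.

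Put $T(\lambda):=\sum\lambda_ny_n$. Then $G(U_{\ell_1})\subset L\subset(TU_{\ell_1})^{[1]}$. By (1), the range of $T_k$ contains that of $G_{k-1}$, so it is dense.

Recall that $\ell_1^{**}=\ell_1\oplus_1c_0^\perp$. For $\mu\in U_{c_0^\perp}$ and $y^*\in Y^*$,
$$\langle T^{**}\mu,y^*\rangle\le\limsup_n|\langle y_n,y^*\rangle|\le\sigma_L(y^*),$$
so $T^{**}\mu\in L$. Thus $T^{**}(U_{\ell_1^{**}})\subset Y+L$, and
$$RT(U_{R\ell_1})\subset2\,q_YG'(U_{\ell_1^{**}}).$$
Since $R^k(q_YG')=0$, Lemma 4.2(a) gives $R^k(RT)=0$. □

## 5. Continuity properties for conjugates of higher order

The next construction uses the successive weak* limits of one sequence in the iterated biduals. That such limits differ is a classical phenomenon (compare Dixmier [6] and [4]). We exploit the fact that an alternating sum of $m$ terms needs $m$ biduals in order to pass to the limit without losing a term.

**Proposition 5.1.** *Let $X$ be nonreflexive, let $(E,\tau)$ be $(X,w)$ or $(X^*,w^*)$, and let $m\ge1$. There is a decreasing sequence $(C_n)$ of bounded $\tau$-closed convex subsets of $E$ containing $0$, with intersection $C$, such that*
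$$\bigcap_nC_n^{[k]}=C^{[k]}\quad(0\le k<m),\qquad\bigcap_nC_n^{[m]}\ne C^{[m]}.$$

**Proof.** We first work in $F:=\ell_\infty$, with its usual weak* topology, and then transfer the construction to $E$.

*Step 1: the successive limits.* For $a\in\mathbb N=\{1,2,\dots\}$, let $t_a\in F$ be the characteristic function of $\{a,a+1,\dots\}$. The sequence $(t_a)$ is weak* null. It is weakly Cauchy, because the differences $t_a-t_{a+1}$ are the unit vectors of $c_0$. It is not weakly convergent, because a Banach limit equals $1$ at each $t_a$.

Let $u_k$ be its weak* limit in $F_k$, so that $u_0=0$. For $k\ge1$ we have $u_k\notin F_{k-1}$. Otherwise $(t_a)$ would converge weakly in $F_{k-1}$, hence in $F$. So $u_1,u_2,\dots$ are linearly independent modulo $F$.

Consider the ordered set
$$\Omega_k:=\{1<2<3<\dots<\omega_k<\omega_{k-1}<\dots<\omega_0\},$$
where the $\omega_i$ are new symbols, and put $t_{\omega_i}:=u_i$. In the order topology $\Omega_k$ is compact, and $\omega_k$ is its only nonisolated point. The map $a\mapsto t_a$ is continuous from $\Omega_k$ into $(F_k,w^*)$. Therefore the set
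$$A_{n,k}:=\Big\{\sum_{i=1}^m(-1)^it_{a_i}\ \Big|\ a_i\in\Omega_k,\ n\le a_1\le\dots\le a_m\Big\}$$
is countable and weak* compact in $F_k$. Replacing all entries equal to $\omega_{k+1}$ by one large integer, we see that $A_{n,k+1}=A_{n,k}^{[1]}$.

The weak* closed convex hull of a countable weak* compact set equals its norm closed convex hull, since all probability measures on the set are atomic. Writing $\overline{\operatorname{conv}}$ for the norm closed hull, define the weak* compact sets
$$P_n:=\overline{\operatorname{conv}}\,A_{n,0},\qquad D:=\overline{\operatorname{conv}}\{\pm t_a\mid a\in\Omega_0\}.$$
By induction on $k$,
$$P_n^{[k]}=\overline{\operatorname{conv}}\,A_{n,k},\qquad D^{[k]}=\overline{\operatorname{conv}}\{\pm t_a\mid a\in\Omega_k\}.\tag{6}$$

*Step 2: cancellation.* By compactness, $\bigcap_nA_{n,k}$ consists of the sums in which all $a_i$ lie in $\{\omega_k,\dots,\omega_0\}$. Let $k<m$. In such a sum, either $a_m=\omega_0$ and the last term vanishes, or two consecutive entries coincide and their terms cancel. Hence
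$$\bigcap_nA_{n,k}\subset(m-1)D^{[k]}\qquad(k<m).\tag{7}$$

On the other hand, $z:=\sum_{i=1}^m(-1)^iu_{m+1-i}$ belongs to every $A_{n,m}$. Choose $\psi\in(F_m)^*$ vanishing on $F$, with $\psi(u_{m+1-i})=(-1)^i$ for $1\le i\le m$. Then $\psi(z)=m$, while $|\psi|\le1$ on $D^{[m]}$ by (6).

Fix $0<r<1/\|\psi\|$ and put
$$W:=(m-1)D+rU_F,\qquad L_n:=\operatorname{conv}(P_n\cup W).$$
These sets are convex and weak* compact, with $0$ in their norm interior, and $(L_n)$ decreases. By (1), $\psi<m$ on $W^{[m]}$, so
$$z\in\bigcap_nL_n^{[m]}\setminus W^{[m]}.\tag{8}$$

Let $k<m$ and let $\varphi$ be a weak* continuous functional on $F_k$. By (6), (7) and the compactness of the decreasing sets $A_{n,k}$,
$$\sigma_{L_n^{[k]}}(\varphi)=\max\{\sigma_{A_{n,k}}(\varphi),\sigma_{W^{[k]}}(\varphi)\}\longrightarrow\sigma_{W^{[k]}}(\varphi).$$
By separation,
$$\bigcap_nL_n^{[k]}=W^{[k]}\qquad(k<m).\tag{9}$$

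*Step 3: transfer to $E$.* As $X$ is nonreflexive, a theorem of James [11] provides bounded sequences $(x_a)\subset X$ and $(x_b^*)\subset X^*$ with $\langle x_a,x_b^*\rangle=1$ for $b\le a$ and $\langle x_a,x_b^*\rangle=0$ for $b>a$.

If $E=X^*$, put $Tx^*:=(\langle x_a,x^*\rangle)_a$; then $Tx_b^*=t_b$. If $E=X$, put $Tx:=(\langle x,x_1^*-x_{b+1}^*\rangle)_b$; then $Tx_a=t_a$. In both cases $T:E\to F$ is $\tau$-weak* continuous, and $A_{1,0}\subset T(cU_E)$ for some $c>0$.

Let $C_n:=cU_E\cap T^{-1}L_n$. By (9) with $k=0$, we have $C=cU_E\cap T^{-1}W$. Lemma 2.1 gives
$$\bigcap_nC_n^{[k]}=cU_{E_k}\cap T_k^{-1}\Big(\bigcap_nL_n^{[k]}\Big),\qquad C^{[k]}=cU_{E_k}\cap T_k^{-1}(W^{[k]}).$$
For $k<m$ these sets coincide by (9). For $k=m$ they differ by (8), because $z\in A_{1,0}^{[m]}\subset T_m(cU_{E_m})$. □

**Theorem 5.2.** *Let $X$ be a nonreflexive Banach space and $0<\varepsilon\le\frac12$.*

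- (a) *There are an equivalent norm on $X$, with ball $B$ between $(1-\varepsilon)U_X$ and $(1+\varepsilon)U_X$, and norm one functionals $x_p^*$ $(p\ge0)$, such that $\iota_B$ satisfies $(D_k)$ at $x_p^*$ if and only if $k<p$.*
- (b) *There are an equivalent norm on $X$, with dual ball between $(1-\varepsilon)U_{X^*}$ and $(1+\varepsilon)U_{X^*}$, and unit vectors $x_p$ $(p\ge0)$, such that the duality mapping of $X^{*(2k)}$ is weakly H-usc at $x_p$ if and only if $k<p$.*

**Proof.** Take $(E,Y)=(X,X^*)$ for (a) and $(E,Y)=(X^*,X)$ for (b). By Day's theorem [5], an infinite-dimensional space has an infinite biorthogonal system whose vectors and functionals all have norm one. So there is a biorthogonal system $(e_p,y_p)_{p\ge0}\subset S_E\times S_Y$.

The hyperplane $\ker y_p\subset E$ is nonreflexive. In case (b) it is the dual of $X/\mathbb Ry_p$, with weak* topology $\tau$. Apply Proposition 5.1 in this hyperplane with $m=p+1$, and rescale the resulting sets so that they lie in $\varepsilon U_E$. By (1), their iterated closures may equally be computed in $E$.

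Lemma 4.1 yields a ball $B$ such that $\Phi_k(B,y_p)=\Phi_0(B,y_p)^{[k]}$ for $k\le p$, but not for $k=p+1$. Hence $\iota_B$ satisfies $(D_k)$ at $y_p$ for $k<p$ and fails $(D_p)$. By Corollary 3.3, it fails $(D_k)$ for all $k\ge p$. This proves (a).

In case (b), $\Phi_k(B,y_p)$ is the subdifferential at $y_p$ of the norm of $X_k$. The characterization recalled in Section 2 completes the proof. □

**Corollary 5.3.** *For a Banach space $X$ and any fixed $k\ge0$, these conditions are equivalent:*

- (i) *$X$ is reflexive;*
- (ii) *$(D_k)\Leftrightarrow(D_{k+1})$ for all $f\in\Gamma(X)$ and $x^*\in\operatorname{dom}f^*$;*
- (iii) *$(D_k)\Rightarrow(D_{k+1})$ at every $x^*\in X^*$ whenever $f^*$ is an equivalent dual norm.*

**Proof.** If $X$ is reflexive, all the sets $K_j$ coincide, so (i) ⇒ (ii). Clearly (ii) ⇒ (iii). Theorem 5.2(a) with $p=k+1$ gives (iii) ⇒ (i). □

In particular, the six assertions of [2, Th. 5.7] are equivalent for all $f\in\Gamma(X)$ and all $x^*\in\operatorname{int}(\operatorname{dom}f^*)$ exactly when $X$ is reflexive. Also, hypothesis (i′) of Theorem 3.2 is strictly weaker than (i) in every nonreflexive space.

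## 6. Weakly compact subdifferentials and smooth points

Theorem 5.2 places no restriction on the size of the faces. For singletons, and more generally for weakly compact sets, the answer depends on the degree of nonreflexivity.

**Theorem 6.1.** *Let $X$ be a Banach space, let $Y$ be $X$ or $X^*$, and let $k\ge0$. Consider the conditions:*

- (i) *$R^kX$ is reflexive, that is, $R^{k+1}X=0$;*
- (ii) *if $g\in\Gamma(Y)$, $y\in\operatorname{int}(\operatorname{dom}g)$ and $\partial g^{*(2k)}(y)=\partial g(y)$, then $\partial g^{*(2j)}(y)=\partial g(y)$ for all $j\ge0$;*
- (iii) *for every equivalent norm on $X$ and every $y\in Y\setminus\{0\}$, Gâteaux differentiability at $y$ of the norm of $Y_k$ implies that of the norm of $Y_{k+1}$.*

*Then (i) ⇒ (ii) ⇒ (iii). If $Y_k$ is separable, the three conditions are equivalent.*

**Proof.** (i) ⇒ (ii) The sets $\partial g^{*(2j)}(y)$ increase with $j$, and (i) persists when $k$ increases. So it suffices to treat $j=k+1$.

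For $\eta>0$ let $A:=\partial_\eta g(y)$, which is weak* compact. By Section 2, applied to $g^*$, we have $\partial_\eta g^{*(2j)}(y)=A^{[j]}$ for all $j$. The operator $J_i^*$ is a weak* continuous projection of $(Y^*)_{i+1}$ onto $(Y^*)_i$, so it maps $A^{[i+1]}$ onto the weak* compact set $A^{[i]}$.

Let $I:=(J_i)^{*(2k-2i)}$, where $0\le i\le k$. By (1), $I^*$ maps $A^{[k+1]}$ onto $A^{[k]}$. As $\eta$ is arbitrary, every $\varphi\in\partial g^{*(2k+2)}(y)$ satisfies
$$I^*\varphi\in\partial g^{*(2k)}(y)=\partial g(y)\subset Y^*.$$
Put $y^*:=\varphi|_Y$. Since $I$ fixes $Y$ pointwise, $I^*\varphi=y^*$; in particular $y^*\in\partial g(y)$. Since $I^*$ fixes $Y^*$ pointwise, $I^*(\varphi-y^*)=0$.

This holds for each $i$, so $\varphi-y^*$ vanishes on $N_{k+1}(Y)$. That subspace is all of $Y_{k+1}$ by Lemma 4.2. Hence $\varphi=y^*\in\partial g(y)$.

(ii) ⇒ (iii) Take for $g$ the norm of $Y$, and recall that a continuous convex function is Gâteaux differentiable exactly where its subdifferential is a singleton.

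(iii) ⇒ (i) Let $Y_k$ be separable and suppose that $R^{k+1}X\ne0$. By Lemma 4.2, $N:=N_{k+1}(Y)$ is a proper closed subspace of $Y_{k+1}$. Let $T$ be given by Lemma 4.3. Then $T_k$ has dense range, and the range of $T_{k+1}$ lies in $N$.

If $Y=X$, put $E:=X^*$, $V:=T^*$ and $d:=k$. If $Y=X^*$, put $E:=X$, $V:=T^*|_X$ and $d:=k+1$. In the second case $V^*$ extends $T$, and $R^{k+1}(V^*)=0$ by Lemma 4.2(b). So $V^*$ has the two range properties of $T$, and we replace $T$ by $V^*$.

In both cases $E_d=(Y_k)^*$, $V_d=(T_k)^*$ and $V_{d+1}=(T_{k+1})^*$. Therefore
$$\ker V_d=\{0\},\qquad\ker V_{d+1}\supset N^\perp\ne\{0\}.$$

Choose $e\in S_E$ and $y\in S_Y$ with $\langle e,y\rangle=1$. Define the $\tau$-closed convex sets
$$H:=\tfrac12U_E\cap\ker y,\qquad C_n:=\{h\in H\mid\|Vh\|\le1/n\}.$$
Goldstine's theorem in $\ker y$ gives $H^{[j]}=\frac12U_{E_j}\cap\ker y$. Lemma 2.1 gives $\bigcap_nC_n^{[j]}=H^{[j]}\cap\ker V_j$. Moreover $N^\perp\subset\ker y$, because $y\in N$. Lemma 4.1 now provides an equivalent norm on $X$ for which the ball $B$ of $E$ satisfies
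$$\Phi_d(B,y)=\{e\},\qquad\Phi_{d+1}(B,y)\supset e+\tfrac12U_{N^\perp}.\tag{10}$$
These faces are the subdifferentials at $y$ of the norms of $Y_k$ and $Y_{k+1}$. So (iii) fails. □

For $Y=X$, the equivalence of (i) and (iii) under the separability assumption was known for $k=0$ [13] and for $k=1$ ([9, Prop. 4.1] and [3, Prop. 5.3]).

Separability cannot simply be omitted. Take $X=Y=c_0$ and $k=1$, so that (i) fails. If the norm of $X^{**}$ is Gâteaux differentiable at $y\in X$, every sequence in the dual ball which maximizes $y$ converges weakly. By Schur's theorem it converges in norm. So the norm of $X$ is Fréchet differentiable at $y$, and this passes to all even duals [2, Th. 3.8, Prop. 4.4]. Thus (iii) holds.

The case $Y=X^*$ gives the announced converse for weakly compact subdifferentials.

**Corollary 6.2.** *Let $k\ge0$ and let $R^kX$ be reflexive. If $f\in\Gamma(X)$, $x^*\in\operatorname{int}(\operatorname{dom}f^*)$ and $X\cap\partial f^*(x^*)$ is weakly compact, then $(D_k)$ implies $(D_j)$ for all $j$.*

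*If instead $R^kX$ is not reflexive and $X^{*(2k+1)}$ is separable, then there are an equivalent dual norm $f^*$ and a point $x^*$, with $X\cap\partial f^*(x^*)$ a singleton, at which $(D_k)$ holds and $(D_{k+1})$ fails.*

**Proof.** By Corollary 3.3 and weak compactness, $(D_k)$ gives $K_0=K_1=\dots=K_{k+1}$. Theorem 6.1(ii) for $g=f^*$ then gives $K_j=K_0$ for all $j$. The second part is (10) with $Y=X^*$. □

**Corollary 6.3.** *Let $k\ge1$, let $X^{*(2k-1)}$ be separable and let $R^kX\ne0$. For some equivalent norm, a unit vector of $X$ is exposed in the ball of $X^{*(2k)}$ by an element of $X^*$, but is not extreme in the ball of $X^{*(2k+2)}$. Such spaces $X$ exist for every $k$.*

**Proof.** The first assertion is (10), with $Y=X^*$ and $k-1$ in place of $k$.

By the James–Lindenstrauss theorem [12, Th. 1.d.3], each separable space is isomorphic to $RZ$ for some separable space $Z$. If all duals of $RZ$ are separable, then so are all duals of $Z$, because $Z_{j+1}/Z_j$ is isomorphic to $(RZ)_j$ (see the proof of Lemma 4.2(b)). Starting from $\ell_2$ and applying the theorem $k$ times, we obtain a space $X$ with all duals separable and with $R^kX$ isomorphic to $\ell_2$. □

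For $k=2$, an exposed point of this kind was first constructed by Godefroy and Rao [10].
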